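# The Detection Threshold of Bayesian Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior mode of the class labels in a sparse stochastic block model with bounded signal-to-noise ratio, under Dirichlet and beta priors with a fixed number of classes. The edge probabilities are of a common order and tend to zero, and the expected degree is constant or diverges. When all classes have the same expected degree, the mode is all-or-nothing: it puts almost every node in one class, or its overlap with the truth exceeds a fixed constant. It stays trivial until the Kullback–Leibler divergence per node from the Erdős–Rényi graph exceeds a positive constant. In contrast, if enough classes are fitted, a draw from the posterior is correlated with the truth as soon as this divergence is positive. The transition of the mode is sharp if the degree diverges, and for two fitted classes also at large constant degree. For two fitted classes and diverging degree, we express the threshold through ground state energies of the Sherrington–Kirkpatrick model.

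## 1 Introduction

In the stochastic block model (SBM) of Holland et al. (1983), the probability of an edge is determined by the latent classes of its endpoints. A standard estimator of the classes puts conjugate priors on the class proportions and edge probabilities, integrates them out, and maximizes over labellings. Van der Pas and van der Vaart (2016) call this criterion the Bayesian modularity. For a bounded number of classes it is essentially the integrated classification likelihood (Daudin et al., 2008; Côme and Latouche, 2015) and the description length (Peixoto, 2017).

The existing guarantees concern strong signals. Van der Pas and van der Vaart proved exact recovery for degrees of larger order than $\log^2 n$, and raised the question of how far this can be lowered. For a closely related criterion with a lower bound on the class sizes, Cerqueira and Leonardi (2023) obtained exact recovery at logarithmic degree and weak consistency at any diverging degree. Zhuo and Gao (2021) proved posterior concentration at the optimal exact recovery threshold in a homogeneous model. In all these results the signal-to-noise ratio tends to infinity.

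When this ratio is bounded, the goal is a labelling that is correlated with the truth. For two symmetric classes this is possible exactly above the Kesten–Stigum threshold (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018). With many classes it is possible below that threshold (Banks et al., 2016). Mossel et al. (2025) relate the general problem at constant degree to testing against the Erdős–Rényi graph.

Much less is known about the posterior mode in this regime. Peixoto (2013) obtained a detectability condition by comparing the description length of the true labelling with that of a single class. Closest to our work, Papamichalis and Ruane (2026) contrast such a comparison with the evidence summed over labellings. In simulations they find a range of signals in which the evidence favours communities, but no labelling found by their sampler beats the one-class labelling. The actual maximizer is harder to locate, because it fits noise as well as signal and so differs from the true labelling on a positive fraction of the nodes.

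We analyse this maximizer for arbitrary fixed numbers of true and fitted classes, with no constraint on the fitted class sizes. For sparse models with equal expected degrees we prove the following.

1. The mode is either trivial or has overlap above a fixed constant.
2. It stays trivial strictly beyond the point at which the graph starts to carry linear information about the presence of classes. If at least the true number of classes is fitted, the posterior itself succeeds from that point on, and the mode succeeds strictly before the true labelling beats the one-class labelling.
3. The transition is sharp for diverging degree, and for two fitted classes also at large constant degree.
4. For two fitted classes and diverging degree, the threshold is given by a variational formula.

The main tool is an identity. Under the Erdős–Rényi law, the expected *maximum* of the prior-weighted likelihood ratio over labellings equals the best possible probability of recovering all labels in the fitted model. At bounded signal-to-noise ratio this probability is exponentially small. This saving over the usual first-moment bound produces the gap, the jump, and a differential inequality that gives sharpness. The passage to a spin glass in the fourth result follows Dembo et al. (2017).

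Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to symmetric models, and Section 5 is a discussion. The proofs of the main results are in the Appendix.

## 2 The Stochastic Block Model

The true labels $Z_1,\dots,Z_n$ are i.i.d. on $\{1,\dots,K_0\}$, $K_0\ge2$, with a fixed law $\pi>0$. Given $Z$, the variables $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli with means $r_{ij}=P_{Z_iZ_j}$, where
$$P_{kl}=\rho\Bigl(1+\frac{s}{\sqrt\lambda}S_{kl}\Bigr),\qquad \lambda=n\rho .$$
Here $S$ is a fixed symmetric matrix with distinct rows and $\pi^TS\pi=0$. Thus $\lambda$ is asymptotically the expected degree, and $s$ is the signal strength. We use two assumptions.

**(A)** $\rho\to0$, and $\lambda$ is a positive constant or tends to infinity. The signal $s=s_n$ lies in a fixed interval $[0,\bar s]$. If $\lambda$ is constant, then $1+\bar sS_{kl}/\sqrt\lambda>0$ for all $k,l$.

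**(B)** $S\pi=0$, that is, all classes have the same expected degree.

We fit $K\ge2$ classes, where $K$ is fixed and need not equal $K_0$. For $e\in\{1,\dots,K\}^n$, let $n_a=nf_a$ be the size of class $a$. Let $n_{ab}$ and $O_{ab}$, $a\le b$, be the numbers of pairs and of edges between classes $a$ and $b$. Put $R_{ak}=n^{-1}\#\{i:e_i=a,Z_i=k\}$ and $y_a=R_{a\cdot}/f_a-\pi$, with $y_a=0$ for an empty class. Define
$$\tau(e)=1-\max_af_a,\qquad \chi(e)=\sum_af_a\|y_a\|^2 .$$
So $\tau(e)$ is the fraction of nodes outside the largest class. The *overlap* $\chi(e)$ measures the dependence between $e$ and $Z$. Since $\sum_af_ay_a=o_P(1)$, we have $\chi(e)\lesssim\tau(e)+o_P(1)$.

Let $p_s$ be the marginal law of $A$, so that $p_0$ is the Erdős–Rényi law. Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $H$ for the entropy. The information per node against $p_0$, without and with the labels, is
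$$I_n(s)=\frac1n\mathrm{KL}(p_s\|p_0),\qquad D_n(s)=\frac{n-1}{2}\sum_{k,l}\pi_k\pi_l\,\mathrm{KL}(P_{kl}\|\rho).$$

**Lemma 2.1.** *Assume (A). Then $0\le I_n(s')-I_n(s)\le C(s'-s)$ for $0\le s\le s'\le\bar s$, and $I_n\ge D_n-H(\pi)$. Moreover $n^{-1}\log(p_s/p_0)(A)=I_n(s)+o_P(1)$ under $p_s$.*

*Proof.* We have $I_n=D_n-n^{-1}\mathrm{MI}(Z;A)$, where MI is the mutual information, and $D_n$ is Lipschitz uniformly in $n$. Resampling each pair from Bernoulli$(\rho)$ with probability $1-s/s'$ turns signal $s'$ into signal $s$. By data processing, both $I_n$ and $\mathrm{MI}(Z;A)$ are therefore nondecreasing. This gives the first two claims.

Changing one edge changes $\log(p_s/p_0)$ by $O(\lambda^{-1/2})$. Changing one $Z_i$ then changes its conditional mean by $O(n\cdot\rho\lambda^{-1/2}\cdot\lambda^{-1/2})=O(1)$. By the Efron–Stein inequality its variance is $O(n)$. ∎

## 3 Bayesian Approach to Community Detection

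### 3.1 The prior and the Bayesian modularity

The class proportions receive a $\mathrm{Dir}(\alpha,\dots,\alpha)$ prior. The edge probabilities receive independent $\mathrm{Beta}(\beta_1,\beta_2)$ priors. The hyperparameters are fixed and positive. After integration,
$$p(e,A)\propto\prod_a\Gamma(n_a+\alpha)\prod_{a\le b}B(O_{ab}+\beta_1,\,n_{ab}-O_{ab}+\beta_2).$$
Let $\hat e$ be any maximizer, and let $e^0$ be a labelling with one nonempty class.

Put $\hat\theta_{ab}=O_{ab}/n_{ab}$, or $\rho$ if $n_{ab}=0$, and
$$G(e)=\sum_{a\le b}n_{ab}\mathrm{KL}(\hat\theta_{ab}\|\rho),\qquad \Lambda(e)=G(e)-nH(f).$$
Stirling's formula, as in Lemma 3.1 of van der Pas and van der Vaart (2016), gives uniformly in $e$ and $A$
$$\log\frac{p(e,A)}{p_0(A)}=\Lambda(e)+O(\log n).\tag{1}$$
The prior enters our proofs only through (1). The results therefore hold for every criterion satisfying (1), including the one obtained from a finitely supported prior on the number of classes.

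### 3.2 All or nothing

"With high probability" means with probability tending to one. Constants may depend on $K,\pi,S,\bar s$, and on $\lambda$ if it is constant.

**Theorem 3.1** (all or nothing). *Assume (A) and (B). There is $c_0>0$ with the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with high probability, every labelling with*
$$\tau(e)\ge\varepsilon\quad\text{and}\quad p(e\mid A)\ge e^{-c_\varepsilon n}p(e^0\mid A)$$
*has $\chi(e)\ge c_0$.*

The constant $c_0$ does not depend on $\varepsilon$ or on $s$, so the overlap of the mode cannot grow continuously from zero. The theorem also covers the output of any search heuristic that does at least as well as $e^0$.

We call the mode *trivial* if $\tau(\hat e)\to0$ in probability. We call it *informative* if $\chi(\hat e)\ge c_0$ with high probability.

**Theorem 3.2** (location of the transition). *Assume (A) and (B). There is $c_1>0$ such that:*

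*(i) If $\limsup I_n(s_n)<c_1$, the mode is trivial.*

*(ii) If $K\ge K_0$ and $\liminf I_n(s_n)>0$, then for some $\delta>0$ the posterior probability of $\{e:\chi(e)\ge\delta\}$ tends to one in probability.*

*(iii) If $K\ge K_0$ and $\liminf D_n(s_n)>H(\pi)-c_1$, the mode is informative.*

By Lemma 2.1, $I_n$ needs an interval of signals of length at least $c_1/C$ to rise from $0$ to $c_1$. In that range the posterior finds the classes and its mode does not. The true labelling starts to beat $e^0$ when $D_n=H(\pi)$, which is the comparison made by Peixoto (2013). Part (iii) shows that this comparison overstates the signal that the mode needs.

### 3.3 The sharp threshold

**Theorem 3.3** (sharp threshold). *Assume (A) and (B), with $\bar s$ larger than a constant depending on $(\pi,S)$. Suppose that $\lambda\to\infty$, or that $K=2$ and $\lambda$ is a constant larger than some $\lambda_0(\pi,S,\bar s)$. Then there is a deterministic sequence $s_n^*$, bounded away from $0$ and $\bar s$, such that the mode is trivial if $\limsup(s_n-s_n^*)<0$ and informative if $\liminf(s_n-s_n^*)>0$.*

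For two fitted classes we can identify the threshold. Let $W$ be a symmetric $n\times n$ Gaussian matrix with independent centred entries on and above the diagonal, of variance $1$ off the diagonal and $2$ on it. Split the nodes into groups of sizes $n\pi_k$, up to rounding. Take $x\in[0,1]^{K_0}$ with $f=\pi^Tx\in(0,1)$. Let $\mathcal L_x$ be the set of labellings that put a fraction $x_k$ of group $k$ in class 1, for every $k$. Put $u_i=(\mathbf 1\{e_i=1\}-f)/\sqrt{f(1-f)}$ and
$$E(x)=\lim_{n\to\infty}\mathbb E\max_{e\in\mathcal L_x}\frac{u^TWu}{2n^{3/2}},\qquad \sigma(x)=\frac{\bigl|\sum_{k,l}\pi_k\pi_lx_kx_lS_{kl}\bigr|}{2f(1-f)}.$$
Thus $E(x)$ is the ground state energy of a Sherrington–Kirkpatrick model with two-valued spins and constrained magnetizations. Write $h(f)=H(f,1-f)$.

**Theorem 3.4** (value of the threshold). *In Theorem 3.3, let $K=2$ and $\lambda\to\infty$. Then the limit $E(x)$ exists, $E(x)<\sqrt{h(f)}$, and*
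$$s_n^*\to s^*=\inf_{x:\,\sigma(x)>0}\frac{\sqrt{h(f)}-E(x)}{\sigma(x)}.$$

The limit depends neither on the hyperparameters nor on the rate at which the degree grows. Assumption (B) is what makes a threshold exist.

**Proposition 3.5.** *Assume (A), let $S\pi\ne0$, and fix $s>0$. Then for some $\delta>0$ we have $\chi(\hat e)\ge\delta$ with high probability.*

## 4 Application

Let $\pi$ be uniform on $q$ classes and $S=qI-\mathbf 1\mathbf 1^T$. The Kesten–Stigum threshold is then $s=1$.

### 4.1 Two symmetric classes

Let $q=2$, and let $\xi_1,\dots,\xi_n$ be independent random signs. A second-moment computation gives
$$nI_n(s)\le\log\mathbb E_0\Bigl(\frac{p_s}{p_0}\Bigr)^2\le\log\mathbb E\exp\Bigl(\frac{s^2(\sum_i\xi_i)^2}{2n(1-\rho)}\Bigr),$$
which is bounded for $s<1$. Let $\bar s>1$. By Lemma 2.1 and Theorem 3.2(i), for every fixed $K$ there is $c>0$ such that the mode is trivial for all $s\le1+c$.

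This holds at every constant degree $\lambda>1$, where polynomial-time algorithms find the classes for all $s>1$ (Massoulié, 2014; Mossel et al., 2018). So the exact maximizer of the Bayesian modularity fails on graphs where these algorithms succeed.

If $\lambda\to\infty$, then $D_n(s)\to s^2/4$. For $K=2$, Theorems 3.2 and 3.4 give
$$1<s^*<2\sqrt{\log2}.$$

### 4.2 Many symmetric classes

For general $q$ and $\lambda\to\infty$, we have $D_n(s)\to(q-1)s^2/4$. If $K\ge q$, then Theorem 3.2(iii) gives $\limsup(s_n^*)^2<4\log q/(q-1)$. For $q\ge11$ this is below the Kesten–Stigum threshold, in line with the first-moment bound of Banks et al. (2016). By Theorem 3.2(i) and (ii), the mode nevertheless needs strictly more signal than the posterior, for every $q$.

## 5 Discussion

At bounded signal-to-noise ratio, the mode is a poor summary of the posterior. A one-class output does not show that the posterior has found no communities, and posterior draws should be inspected as well.

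Some questions remain open. We do not prove sharpness at small constant degree, or at any constant degree when $K\ge3$. Theorems 3.1 and 3.2 do apply in these cases. We also do not prove that $s_n^*$ converges for $K\ge3$, where the associated spin glass is not convex.

The condition $\rho\to0$ cannot be dropped from Theorem 3.1. For fixed $\rho$ and $K\ge3$, the partition into one node, its neighbours and the remaining nodes has $\Lambda\ge-o(n)$ and vanishing overlap.

## Appendix A: Proofs

Call $Z$ *regular* if its class frequencies are within $n^{-1/3}$ of $\pi$. This holds with high probability, and we condition on a regular $Z$ unless stated otherwise. Assumptions (A) and (B) are in force until Section A.4. Except in Case 2 of Lemma A.4, the constants in Section A.1 can be chosen uniformly over all sufficiently large $\lambda$.

For a symmetric matrix $\theta$ with entries in $[0,1]$, let $L_\theta(e)$ be the likelihood of $A$ under labels $e$ and edge probabilities $\theta$, divided by $p_0(A)$. Put
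$$G(e,\theta)=\sum_{a\le b}n_{ab}\mathrm{KL}(\theta_{ab}\|\rho),\qquad V(e,\theta)=\sum_{i<j}\frac{(\theta_{e_ie_j}-\rho)(r_{ij}-\rho)}{\rho(1-\rho)}.$$
Then $G(e)=G(e,\hat\theta)=\log L_{\hat\theta}(e)=\max_\theta\log L_\theta(e)$. We write $V(e)=V(e,\hat\theta)$.

Let $J(e)$ be the mutual information of the joint distribution $R$. Pinsker's inequality gives $J\ge\chi/2-o(1)$. The quantities $G(e,\theta)$, $V(e,\theta)$ and $J(e)$ depend on $e$ only through $R$. The set $\mathcal L_R$ of labellings with a given $R$ has at most $e^{n(H(f)-J)}$ elements.

Throughout, $\Theta$ is a deterministic set of matrices, of size polynomial in $n$, that contains all possible values of $\hat\theta$. There are also only polynomially many values of $R$.

We use the inequality of Finner (1992) in the following form. If $g_1,\dots,g_m\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod g_i\le\prod(\mathbb Eg_i^2)^{1/2}$.

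### A.1 All or nothing

**Proof of Theorem 3.1.** Take $\tau_0$ from Lemma A.4, and let $e$ be as in the theorem. Since $\Lambda(e^0)\ge0$, equation (1) gives $\Lambda(e)\ge-2c_\varepsilon n$. For small $c_\varepsilon$, Lemma A.4 forces $\tau(e)>\tau_0$. Lemma A.3(c) then gives $V(e)\ge cn/2$, where $c$ does not depend on $\varepsilon$. By Lemma A.3(a), $G(e)\le C_0n$. Lemma A.2 with $\eta=c/(4C_0)$ now bounds $\chi(e)$ below by a positive constant. ∎

**Lemma A.1.** *For every $R$ and $\theta$,*
$$e^{-nH(f)}\,\mathbb E\sum_{e\in\mathcal L_R}L_\theta(e)\le e^{V-nJ}.\tag{2}$$
*Suppose also that $G(e,\theta)\le C_0n$ and that $R_{ak},R_{bk}\ge\varepsilon$ for some $a<b$ and some $k$. Then there is $c=c(\varepsilon,C_0)>0$ such that, for large $n$,*
$$e^{-nH(f)}\,\mathbb E\max_{e\in\mathcal L_R}L_\theta(e)\le e^{V-nJ-cn}.\tag{3}$$

*Proof.* The pair $ij$ contributes a factor $1+(\theta_{e_ie_j}-\rho)(r_{ij}-\rho)/(\rho(1-\rho))$ to $\mathbb EL_\theta(e)$. So $\mathbb EL_\theta(e)$ equals a number $v\le e^V$ that is the same for all $e\in\mathcal L_R$. This proves (2).

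Tilting the law of $A$ by $L_\theta(e)/v$ gives a law $P_e^*$ with independent edges. Their probabilities satisfy
$$\operatorname{logit}r^*_{ij}=\operatorname{logit}r_{ij}+\operatorname{logit}\theta_{e_ie_j}-\operatorname{logit}\rho.$$
Let $\check e(A)$ be the lexicographically first maximizer of $P_e^*(A)$ over $\mathcal L_R$. Then
$$\mathbb E\max_{e\in\mathcal L_R}L_\theta(e)=v\sum_{e\in\mathcal L_R}P_e^*(\check e=e).\tag{4}$$
It suffices to show that the average of $P_e^*(\check e=e)$ over $\mathcal L_R$ is at most $e^{-cn}$.

Arrange the nodes with $Z_i=k$ in fixed disjoint pairs $i<j$. Call a pair *reversed* if $(e_i,e_j)=(b,a)$. All but a fraction $e^{-cn}$ of the labellings in $\mathcal L_R$ have at least $cn$ reversed pairs. Indeed, Hoeffding's inequality gives this for independent labels with the same proportions, and conditioning on the counts costs a polynomial factor.

For a reversed pair, let $e'$ be $e$ with the two labels exchanged. It belongs to $\mathcal L_R$ and precedes $e$. So $\check e=e$ requires $P_e^*(A)>P_{e'}^*(A)$, a condition on the edges at $i$ and $j$ only. Exchanging rows and columns $i$ and $j$ of $A$ exchanges the two laws. Hence
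$$P_e^*\bigl(P_e^*(A)\le P_{e'}^*(A)\bigr)\ge\tfrac12\sum_A\min(P_e^*,P_{e'}^*)\ge\tfrac14\Bigl(\sum_A\sqrt{P_e^*P_{e'}^*}\Bigr)^2.$$

We bound the affinity on the right from below. For every nonempty class $d$ we have $\mathrm{KL}(\theta_{ad}\|\rho)=O(1)$. As $\rho\to0$, this forces $\theta_{ad}\to0$, and likewise $\theta_{bd}\to0$. Since $r_{ij}\asymp\rho$, the number $\sqrt{r_{ij}^*}$ is a Lipschitz function of $\sqrt{\theta_{e_ie_j}}$. So the affinity is at least
$$\exp\Bigl(-C\sum_dn_d\bigl(\sqrt{\theta_{ad}}-\sqrt{\theta_{bd}}\bigr)^2\Bigr)\ge\exp\Bigl(-\frac{C\,G(e,\theta)}{\varepsilon n}\Bigr),$$
where we used $(\sqrt\theta-\sqrt\rho)^2\le\mathrm{KL}(\theta\|\rho)$.

Each of the $cn$ conditions therefore fails with probability bounded away from zero. Each edge enters at most two of them. Finner's inequality completes the proof. ∎

**Lemma A.2.** *For all $e$, $\theta$ and $\eta>0$,*
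$$|V(e,\theta)|\le\eta\,G(e,\theta)+C\eta^{-1}e^{C/(\eta\sqrt\lambda)}\bigl(n\chi(e)^2+1\bigr).$$

*Proof.* Let $w_{ab}$ be the average of $S_{Z_iZ_j}$ over the pairs of block $ab$. Since $S\pi=0$,
$$V=\frac{s}{(1-\rho)\sqrt\lambda}\sum_{a\le b}n_{ab}(\theta_{ab}-\rho)w_{ab},\qquad w_{ab}=y_a^TSy_b+O\bigl(\mathbf 1\{a=b\}/n_a\bigr).\tag{5}$$
The variational formula for the divergence gives $(\theta-\rho)t\le\mathrm{KL}(\theta\|\rho)+\rho t^2e^{|t|}$ for every real $t$. Apply this with $t=\pm sw_{ab}/((1-\rho)\eta\sqrt\lambda)$, and use $\sum n_{ab}w_{ab}^2\lesssim n^2\chi^2+1$. ∎

**Lemma A.3.** *There is a constant $C_0$ such that each of the following holds with high probability.*

*(a) $G(e)\le Cn\bigl(H(f)+\chi(e)^2\bigr)+C\log n\le C_0n$ for all $e$.*

*(b) Given $\gamma>0$, there is $\delta>0$ with $\sum_{e:\chi(e)\le\delta}e^{\Lambda(e)}\le e^{\gamma n}$.*

*(c) Given $\tau_0>0$, there is $c>0$ such that $\log L_\theta(e)-nH(f)\le V(e,\theta)-cn$ whenever $\tau(e)\ge\tau_0$, $\theta\in\Theta$ and $G(e,\theta)\le C_0n$.*

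*(d) Given $\varepsilon>0$, there is $c>0$ such that $\Lambda(e)\le V(e)-nJ(e)-cn$ whenever $R_{ak},R_{bk}\ge\varepsilon$ for some $a\ne b$ and some $k$.*

*Proof.* We apply Markov's inequality to (2) or (3), with a union bound over $R$ and $\theta\in\Theta$. From (2), for all $e$ and $\theta\in\Theta$,
$$\log L_\theta(e)-nH(f)\le V(e,\theta)-nJ(e)+C\log n.\tag{6}$$
Part (a) follows by taking $\theta=\hat\theta$ and $\eta=1/2$ in Lemma A.2.

For (b), sum (2) over the pairs $(R,\theta)$ with $\chi\le\delta$ and $G\le C_0n$. Use Lemma A.2, choosing first $\eta$ and then $\delta$ small. Part (d) follows from (3) and (a).

In (c), two classes $a,b$ each contain a fraction at least $\tau_0/K$ of the nodes. If $\chi(e)$ is below a small constant, then $R_{a1}$ and $R_{b1}$ are bounded below, and (3) applies. Otherwise $J(e)$ is bounded below, and (6) suffices. ∎

**Lemma A.4.** *There is $\tau_0\in(0,\min_k\pi_k/2)$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, $\Lambda(e)\le-cn$ whenever $\varepsilon\le\tau(e)\le\tau_0$. If $K=2$, the same $\tau_0$ works for all sufficiently large $\lambda$.*

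*Proof.* Write $\tau=\tau(e)$. Let class 1 be the largest class and class 2 the second largest, so that $f_2\ge\tau/K$.

*Case 1: $\lambda\to\infty$, or $K=2$ and $\lambda$ is large.* For some $k$, both $R_{1k}$ and $R_{2k}$ are bounded below in terms of $\varepsilon$. By Lemma A.3(d) and $J\ge\chi/2-o(1)$, it suffices to prove
$$V(e)\le n\chi/4+o(n).\tag{7}$$
Lemma A.3(a) gives $G(e)\lesssim n\tau\log(1/\tau)+o(n)$. Let $G_{ab}$ be the term of $G(e)$ from block $ab$. Inserting $|\theta-\rho|\lesssim\sqrt{\rho\,\mathrm{KL}(\theta\|\rho)}+\mathrm{KL}(\theta\|\rho)$ in (5) gives
$$V(e)\lesssim\chi\sqrt{nG(e)}+\lambda^{-1/2}\sum_{a\le b}G_{ab}\|y_a\|\|y_b\|+o(n).$$
For small $\tau_0$ the first term is an arbitrarily small multiple of $n\chi$, up to $o(n)$. If $\lambda\to\infty$, the second term is $o(n)$, and (7) follows.

Now let $K=2$. Then $\|y_1\|\lesssim\tau\|y_2\|+o(1)$ and $\tau\|y_2\|^2\le\chi$. So blocks 11 and 12 contribute $O(\chi G(e))+o(n)$ to the second term, which is again small enough. We treat block 22 directly from (5).

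- If $\hat\theta_{22}\ge\tau^{-1/4}\rho$, then $G_{22}\gtrsim O_{22}\log(1/\tau)$, so $O_{22}\lesssim\tau n$.
- Otherwise, $(O_{22}-\rho n_{22})^2\lesssim\tau^{-1/4}\rho n_{22}G_{22}$.

In both cases $|O_{22}-\rho n_{22}|\lesssim\tau n(1+\sqrt\lambda\,\tau^{1/4})$. Hence block 22 contributes at most $C(\lambda^{-1/2}+\tau^{1/4})n\chi+o(n)$ to $V(e)$. This proves (7) for large $\lambda$ and small $\tau_0$.

*Case 2: $\lambda$ is constant.* Here we do not condition on $Z$. We write $\omega$ for any quantity that depends only on $\tau$ and the model and tends to zero with $\tau$.

*Step 1: properties of the graph.* Put $\kappa(d)=d\log(d/\lambda)-d+\lambda$. Let $d(x)>\lambda$ solve $\kappa(d(x))=\log(1/x)+2$. Then $d(x)=o(\log(1/x))$ as $x\to0$. With high probability $Z$ is regular and the following hold, for $x$ in any fixed compact interval of small positive numbers.

1. There are $n\lambda/2+o(n)$ edges, and all degrees are at most $\log n$.
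2. Every set of $xn$ nodes meets at most $xn\,d(x)$ edges.
3. Every subgraph with at most $xn$ nodes becomes a forest after deleting at most $Cxn/\log(1/x)$ edges.

The first property is standard. For the second, the expected number of edges meeting a set $U$ is at most $(\lambda+o(1))|U|$. Apply the Chernoff bound, and sum over at most $(e/x)^{xn}$ sets.

For the third, the expected number of sets of $v\le xn$ nodes spanning at least $v+m$ edges is at most $(en/v)^v(Cv/n)^{v+m}\le C^v(Cx)^m$. Its sum over $v$ tends to zero for $m=C'xn/\log(1/x)$. So the components that contain a cycle have, together, at most $m$ more edges than nodes. The number of these components is at most $xn/\log(1/x)$ plus the number of cycles shorter than $\log(1/x)$, and the latter is $O_P(1)$.

Call the resulting event $\mathcal G$.

*Step 2: removing the signal.* For a set $T$ of at most $\tau n$ nodes, let $F_T$ be the set of edges meeting it. On $\mathcal G$ we have $|F_T|\le\tau d(\tau)n$, and $F_T$ is a forest apart from $\omega\tau n$ edges.

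Fix such an edge set $F$. Given a regular $Z$, the probability that $F_T=F$, divided by its Erdős–Rényi probability, is at most
$$e^{O(\tau^2n)+o(n)}\prod_{ij\in F}\frac{r_{ij}}\rho.$$
This holds because the sum of $r_{ij}-\rho$ over all pairs meeting $T$ is $O(\tau^2n)+o(n)$, by (B). Now average the product over the i.i.d. labels. Over a forest its mean is exactly 1, as one sees by removing leaves and using (B). Each further edge costs a bounded factor. Thus, for every $g\ge0$,
$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\,g(F_T)\bigr]\le e^{\omega\tau n+o(n)}\,\mathbb E_0\,g(F_T).\tag{8}$$

*Step 3: the fitted parameters.* Let $T(e)=\{i:e_i\ne1\}$, and let $\theta$ be $\hat\theta(e)$ with $\theta_{11}$ replaced by $\rho$. On $\mathcal G$, block 11 contributes $O(\tau^2d(\tau)^2n)+o(n)$ to $G(e)$. Define $w(e')=L_\theta(e')\prod_if_{e_i'}$, where $f=f(e)$. Then
$$\Lambda(e)\le\log w(e)+\omega\tau n+o(n).\tag{9}$$
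For fixed $(f,\theta)$, the weight $w(e')$ is a function of $F_{T(e')}$, and $\sum_{e'}\mathbb E_0w(e')=1$.

Put $d=n_1\theta_{12}$. For small $\tau_0$, properties 1–3 give
$$d\le d(f_2),\qquad\sum_{b\ge2}n_b\theta_{2b}\le4K,\qquad\sum_{b\ge2}n_b\theta_{1b}\le1,\qquad\max_b(\theta_{1b}+\theta_{2b})=O\Bigl(\frac{\log n}n\Bigr).$$
We consider only the polynomially many pairs $(f,\theta)$ that satisfy these bounds.

*Step 4: ambiguous nodes.* Let $N(e)$ be the set of nodes of class 2 that have no neighbour in $T(e)$ and at most $d$ neighbours in class 1. Under the block model with labels $e$ and probabilities $\theta$, each node of class 2 belongs to $N(e)$ with probability at least $2c'$, for some $c'>0$ depending only on $K$. Here we use that a Poisson variable is at most its mean with probability bounded away from zero.

Finner's inequality, applied to exponential moments, shows that $|N(e)|\le c'n_2$ has probability at most $e^{-cn_2}$ in that model. By (8) and Markov's inequality, with high probability every $e$ with $|N(e)|\le c'n_2$ satisfies
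$$\log w(e)\le-cn_2+\omega\tau n+o(n).\tag{10}$$

Suppose instead that $|N(e)|>c'n_2$. Move nodes of $N(e)$ to class 1, one at a time. These nodes are mutually nonadjacent, so each move multiplies $w$ by at least
$$\frac{f_1}{f_2}\,\min\Bigl\{1,\Bigl(\frac{\lambda f_1}d\Bigr)^d\Bigr\}\,e^{d-\lambda-1-o(1)}.$$
This is at least a constant $c''>0$ that does not depend on $\tau$. For $d\le\lambda$ this is clear. For $d>\lambda$ it follows from $\kappa(d)\le\log(1/f_2)+2$ and $\tau\,d(f_2)\le1$.

Summing over the subsets of $N(e)$, and using (8) and Markov's inequality again, we obtain with high probability
$$w(e)(1+c'')^{|N(e)|}\le\sum_{e':\,|T(e')|\le\tau n}w(e')\le e^{\omega\tau n+o(n)}.$$
So (10) holds for these labellings too, with a smaller $c$.

Since $n_2\ge\tau n/K$, equations (9) and (10) give $\Lambda(e)\le-(c/K-\omega)\tau n+o(n)$. Choosing $\tau_0$ small finishes the proof. ∎

We record a consequence of the above. Suppose that $\max_e\Lambda(e)\ge\gamma n$ with high probability, for some $\gamma>0$. Then Lemma A.3(b) bounds $\chi(\hat e)$, and hence $\tau(\hat e)$, away from zero. By Theorem 3.1,
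$$\max_e\Lambda(e)\ge\gamma n\text{ with high probability}\quad\Longrightarrow\quad\text{the mode is informative.}\tag{11}$$

### A.2 Location of the transition

**Proof of Theorem 3.2.** (i) Apply (3) under $p_0$, regarded as a model with one true class, so that $V=J=0$. For some $c>0$, the event
$$\mathcal B=\bigl\{\exists e:\ \tau(e)\ge\tau_0,\ G(e)\le C_0n,\ \Lambda(e)\ge-cn\bigr\}$$
then has $p_0(\mathcal B)\le e^{-cn}$. By Lemma 2.1, $p_s(\mathcal B)\le e^{n(I_n(s)-c+o(1))}+o(1)$, which tends to zero if $\limsup I_n<c$. Since $\Lambda(\hat e)\ge-O(\log n)$, Lemmas A.3(a) and A.4 show that the mode is trivial.

(ii) For $e\in\{1,\dots,K_0\}^n$, put $\ell(e)=\log L_P(e)+\sum_i\log\pi_{e_i}$. Then $\Lambda(e)\ge\ell(e)$. Therefore
$$\sum_ee^{\Lambda(e)}\ge\frac{p_s(A)}{p_0(A)}=e^{n(I_n+o_P(1))}.$$
Combine this with (1) and Lemma A.3(b), taking $\gamma<\liminf I_n$.

(iii) We may take $c_1\le H(\pi)/2$, so that $s_n$ is bounded away from zero. Chebyshev's inequality gives $\ell(Z)=n(D_n-H(\pi))+o_P(n)$. By (11), it suffices to improve $\ell(Z)$ by a fixed multiple of $n$.

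Let $U$ consist of the first $\lfloor\eta n\rfloor$ nodes, with $\eta\le1/2$. Keep the true labels outside $U$. Give each $i\in U$ the label that maximizes its prior probability times the likelihood of the edges from $i$ to $U^c$. Given $Z$, the resulting gains in $\ell$ are independent and nonnegative.

Consider the log-likelihood ratio of class 2 against class 1, for a node of class 1. Along subsequences it converges to a nondegenerate normal variable if $\lambda\to\infty$, and to an affine combination of independent Poisson variables if $\lambda$ is constant. In the latter case some coefficient is positive, because two distinct rows of $S$ have the same $\pi$-mean. In both cases the limit is unbounded above. By compactness, each node of class 1 gains at least 1 with probability bounded below, uniformly in $\eta$. The total gain is thus at least $c\eta n$ with high probability.

Given $Z$, the edges inside $U$ are independent of the new labels. Their effect on $\ell$ has conditional mean at least $-C\eta^2n$ and variance $O(n)$. A small fixed $\eta$ gives the required improvement. ∎

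### A.3 The sharp threshold

**Proof of Theorem 3.3.** Let $\tau_0$ be as in Lemma A.4, and put $\Lambda^*=\max_{\tau(e)\ge\tau_0}\Lambda(e)$. By Lemma A.4 and (11), the mode is trivial if $\Lambda^*\le-\gamma n$ with high probability, and informative if $\Lambda^*\ge\gamma n$ with high probability.

Write $\zeta_{ab}=\operatorname{logit}\theta_{ab}-\operatorname{logit}\rho$ and $\zeta_{ij}=\zeta_{e_ie_j}$. Then $\log L_\theta(e)$ is affine in $A$, with coefficients $\zeta_{ij}$. Fix $M\ge1$, and include in $\Theta$ the matrices obtained from $\hat\theta$ by clipping $\zeta$ to $[-M,M]$. Define
$$X=\max\bigl\{\log L_\theta(e)-nH(f):\ \tau(e)\ge\tau_0,\ \theta\in\Theta,\ \|\zeta\|_\infty\le M,\ G(e,\theta)\le C_0n\bigr\}.$$
Let $\psi(s)=\mathbb EX/n$, where the expectation is also over $Z$. Every admissible pair $(e,\theta)$ satisfies $\rho\sum_{i<j}\zeta_{ij}^2\le C_Mn$. The Efron–Stein inequality, applied to the edges and then to the labels, gives $\operatorname{var}X\lesssim M^2n\lambda=o(n^2)$.

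We now derive a differential inequality for $\psi$. Let $\zeta^*(A)$ be the coefficients of the first maximizer, in a fixed ordering. Let $A^1$ and $A^0$ denote $A$ with $A_{ij}$ set to 1 and to 0. Since $X$ is a maximum of affine functions,
$$\zeta_{ij}^*(A^0)\le X(A^1)-X(A^0)\le\zeta_{ij}^*(A^1).$$
Moreover, given $Z$,
$$\mathbb E\bigl[(A_{ij}-r_{ij})\zeta_{ij}^*(A)\bigr]=r_{ij}(1-r_{ij})\,\mathbb E\bigl[\zeta_{ij}^*(A^1)-\zeta_{ij}^*(A^0)\bigr].$$
Differentiating the edge probabilities gives $ns\psi'(s)=\mathbb E\sum_{i<j}(r_{ij}-\rho)\bigl(X(A^1)-X(A^0)\bigr)$. As $|r_{ij}-\rho|\lesssim\lambda^{-1/2}r_{ij}$, the last two displays yield
$$\Bigl|ns\psi'(s)-\mathbb E\sum_{i<j}(r_{ij}-\rho)\zeta_{ij}^*\Bigr|\lesssim\lambda^{-1/2}\,\mathbb E\sum_{i<j}(A_{ij}-r_{ij})\zeta_{ij}^*\le C_Mn\lambda^{-1/2}.$$
The last inequality holds because each of the $K^nn^{O(1)}$ admissible sums $\sum(A_{ij}-r_{ij})\zeta_{ij}$ has exponential moment at most $e^{C_Mn}$.

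Next, $(\theta-\rho)/(\rho(1-\rho))=\zeta+O_M(\zeta^2)$. So $\sum(r_{ij}-\rho)\zeta_{ij}^*$ differs from the value of $V$ at the maximizer by at most $C_Mn\lambda^{-1/2}$. By Lemma A.3(c), this value is at least $X+cn$ with high probability, where $c$ does not depend on $M$. Since $|V|\le C_Mn$ and $\mathbb EX^2\le C_Mn^2$, we may take expectations. Uniformly in $s\in[0,\bar s]$,
$$s\psi'(s)\ge\psi(s)+c-C_M\lambda^{-1/2}-o(1).\tag{12}$$

We choose $M$ as follows.

- If $K=2$ and $\lambda$ is a large constant, take $M=1$. Both classes have at least $\tau_0n$ nodes, so Lemma A.3(a) gives $\hat\theta=\rho(1+O(\lambda^{-1/2}))$. Hence $X=\Lambda^*$ with high probability.
- If $\lambda\to\infty$, let $M\to\infty$ sufficiently slowly. Then $X=\Lambda^*+o_P(n)$ by Lemma A.5.

In both cases $\Lambda^*/n=\psi(s_n)+o_P(1)$. Also, by (12), the function $(\psi(s)+c/2)/s$ is nondecreasing for large $n$.

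Lemma A.3(c) gives $\psi(0)\le-c+o(1)$. Since $S\ne0$, some set $B$ of one or two true classes has $\sum_{k,l\in B}\pi_k\pi_lS_{kl}\ne0$. By (B) its complement is nonempty. The corresponding two-class labelling has $\tau\ge\tau_0$, and $G\ge c_Ss^2n+o_P(n)$ for large $\lambda$, with $c_S>0$ depending only on $(\pi,S)$. So $\psi(\bar s/2)>0$ if $\bar s$ is large enough.

Let $s_n^*<\bar s/2$ be a zero of $\psi$. The monotonicity gives
$$\psi(s)\le-\frac c2\Bigl(1-\frac s{s_n^*}\Bigr)\quad\text{for }s\le s_n^*,\qquad\psi(s)\ge\frac c2\Bigl(\frac s{s_n^*}-1\Bigr)\quad\text{for }s\ge s_n^*.$$
This proves the threshold property. Theorem 3.2(i) and Lemma 2.1 keep $s_n^*$ away from zero. ∎

**Lemma A.5.** *Let $\lambda\to\infty$. With high probability $0\le\Lambda^*-X\le\omega_Mn+o(n)$, where $\omega_M\to0$ as $M\to\infty$.*

*Proof.* Clipping $\hat\theta$ gives an admissible matrix, by Lemma A.3(a). A block clipped from below loses $O(n_{ab}\rho e^{-M})$. Such a block has $G_{ab}\gtrsim n_{ab}\rho$, so the loss is $O(ne^{-M})$.

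A block clipped from above has $\hat\theta_{ab}\ge\rho e^M/2$. It loses at most $G_{ab}\le\Gamma:=O_{ab}\log(\hat\theta_{ab}/\rho)$. Let $U$ and $U'$ be its two classes, with $|U|\le|U'|$, and put $x=e^{-M/4}$. We use that a sum of independent Bernoulli variables with mean at most $\mu$ reaches $o$ with probability at most $(e\mu/o)^o$.

If $|U'|\le xn$, take $\mu=2\rho n_{ab}$. For large $M$ the probability is at most $e^{-\Gamma/2}$. A union bound over $U$ and $U'$ gives $\Gamma\lesssim nh(x)+\log n$.

If $|U'|>xn$, consider instead all edges meeting $U$. Their mean is at most $2\lambda|U|\le8\rho n_{ab}/x$. For large $M$ the probability is again at most $e^{-\Gamma/2}$, and the event now involves only the set $U$. A union bound gives $\Gamma\lesssim|U|\log(en/|U|)+\log n$. Finally, $C_0n\ge G_{ab}\ge\rho n_{ab}\ge x\lambda|U|/4$. So $|U|=o(n)$ and $\Gamma=o(n)$. ∎

**Proof of Theorem 3.4.**

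*Step 1: existence of $E$.* We use the argument of Guerra and Toninelli (2002). The process $u^TWu/(2\sqrt n)$ has covariance $nq^2/2$, where $q=u^Tu'/n$.

Let $\pi$ and $x$ be rational, and split the nodes into two systems with the same proportions. By convexity of $q^2$, the sum of the two independent processes has larger covariances than the joint process, and it has the same variances. By Slepian's inequality the expected maximum is superadditive in $n$, so the limit exists.

Changing $\delta n$ labels changes $u^TWu$ by $O(\sqrt\delta\,n\|W\|)$, and $\mathbb E\|W\|\lesssim\sqrt n$. This extends the limit to all $(\pi,x)$. It also shows that $E$ is continuous and that the convergence is locally uniform.

*Step 2: reduction to a Gaussian problem.* Consider labellings with $f$ bounded away from 0 and 1. Then $\hat\theta=\rho(1+O(\lambda^{-1/2}))$, so $G(e)=\sum(O_{ab}-\rho n_{ab})^2/(2\rho n_{ab})+o(n)$. The arrays $1$, $(u_i+u_j)/\sqrt2$ and $u_iu_j$ form an orthonormal basis of the symmetric block-constant arrays, for the inner product $n^{-2}\sum_{i,j}$. Hence
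$$\sqrt{G(e)/n}=\max_{\|b\|=1}\frac1{n^{3/2}}\sum_{i<j}\Bigl(b_0+b_1\frac{u_i+u_j}{\sqrt2}+b_2u_iu_j\Bigr)\frac{A_{ij}-\rho}{\sqrt\rho}+o(1).$$
By (B), the conditional mean of the normalized sum is $\pm b_2s\sigma(x)+o(1)$, with a sign determined by $x$.

Fix $b$, and maximize over labellings with $x$ in a small cube. The variables $(A_{ij}-r_{ij})/\sqrt\rho$ have variance $1+o(1)$ and third absolute moment $O(\rho^{-1/2})$. Replace the maximum by a log-partition function at inverse temperature $\beta n$, and replace these variables one at a time by standard normals. The expected maximum changes by $O(\beta^{-1}+\beta^2\lambda^{-1/2})+o(\beta)$, which can be made $o(1)$. The maximum has variance $O(1/n)$, by the Efron–Stein inequality. Finite nets in $b$ and $x$ therefore suffice.

The $b_0$ term is negligible. After multiplication by $n$, the remaining Gaussian process has covariance $n(b_1^2q+b_2^2q^2)/2$.

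*Step 3: the term $b_1$ does not help.* By homogeneity we may take $b_1^2+b_2^2=1$. We use Talagrand's positivity principle in the form given by Panchenko (2007, Theorem 1). For each $\varepsilon>0$ there is a centred random perturbation on the unit sphere, a mixture of Gaussian processes with variance bounded in terms of $\varepsilon$ only, with the following property. If any probability measure on the sphere, in any dimension, is tilted by this perturbation, then two independent draws have inner product at most $-\varepsilon$ with expected probability at most $\varepsilon$.

Add this perturbation, as a function of $u/\sqrt n$, to the Hamiltonian on $\mathcal L_x$ at inverse temperature $\beta$. It changes the expected log-partition function by $O(1)$. Interpolate from covariance $nq^2/2$ to $n(b_1^2q+b_2^2q^2)/2$. By Gaussian integration by parts, the derivative of the expected log-partition function, divided by $n$, is
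$$-\frac{\beta^2b_1^2}4\,\mathbb E\langle q-q^2\rangle\le\beta^2\varepsilon .$$
Here $\langle\cdot\rangle$ averages over two independent draws from the Gibbs measure. Let $n\to\infty$, then $\varepsilon\to0$, then $\beta\to\infty$. The limiting noise maximum is thus at most $E(x)$ for every $b$. It equals $E(x)$ for $b_2=\pm1$, since $W$ and $-W$ have the same law.

*Step 4: conclusion.* We have shown that, in probability and locally uniformly in $x$,
$$\frac1n\max_{e\in\mathcal L_x}\Lambda(e)\to\bigl(E(x)+s\sigma(x)\bigr)^2-h(f).$$
At $s=0$ this limit is negative, by Lemma A.3(c). If $\min(f,1-f)<\tau_0$, it is negative for all $s\le\bar s$, by Lemma A.4. The remaining $x$ form a compact set, and $s_n^*<\bar s/2$. It follows that the limit of $\Lambda^*/n$ is negative for $s<s^*$ and positive for $s^*<s\le\bar s$. Hence $s_n^*\to s^*$. ∎

### A.4 Unequal degrees

**Proof of Proposition 3.5.** Without (B), the quantity $w_{ab}$ in (5) gains the term $(y_a+y_b)^TS\pi$. So Lemma A.2 holds with $\chi$ in place of $\chi^2$. The bound $G\le C_0n$ and Lemma A.3(b) follow as before. It therefore suffices to find a labelling with $\Lambda\ge\gamma n$ for some $\gamma>0$.

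Let $\mu=s\max_k(S\pi)_k$, which is positive. We take the two-class labelling given by a set $T$ of high-degree nodes and its complement. The fraction $|T|/n$ converges in probability to a number $f>0$, by Chebyshev's inequality. The entropy cost per node of $T$ is then at most $\log(1/f)+1+o(1)$.

If $\lambda\to\infty$, let $T$ consist of the nodes of degree at least $\lambda+t\sqrt\lambda$, for a large constant $t$. Then $\log(1/f)=(t-\mu)^2/2+O(\log t)$. By Bernstein's inequality and a union bound, every set of this size spans at most $\rho|T|^2/2+C\sqrt{\lambda h(f)}\,|T|$ edges. So the number of edges between $T$ and its complement exceeds $\rho|T||T^c|$ by at least $(t-1/t)\sqrt\lambda\,|T|$. Thus $G\ge|T|\bigl((t-1/t)^2/2-o(1)\bigr)$, which exceeds the entropy cost for large $t$.

If $\lambda$ is constant, let $T$ consist of the nodes of degree at least a large constant $d$, and put $\lambda'=\lambda+\mu\sqrt\lambda$. Then $\log(1/f)\le d\log(d/\lambda')-d+O(\log d)$. Property 3 in the proof of Lemma A.4 does not use (B), and shows that $T$ spans at most $2|T|$ edges. Hence $G\ge|T|(\kappa(d-4)-o(1))$. Per node of $T$, this exceeds the entropy cost by $d\log(\lambda'/\lambda)-O(\log d)$, which is positive for large $d$. ∎
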